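# From the Cardano-Lyapunov Formula to a Minimal-Time Formula: Limits of Convection-Enabled PDE Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an unconstrained Dirichlet input at $x=0$ can bring the equation $u_t=\epsilon u_{xx}-(u^2)_x+\lambda u$, $u(t,1)=0$, to rest, for fixed $\lambda>0$ and $\epsilon\to0$. The Cardano-Lyapunov feedback assigns an arbitrary decay rate to the regular closed-loop solutions of this equation, provided that they exist. We prove that the minimal time in which all bounded states can be steered to zero is asymptotic to
$$\lambda^{-1}(2\pi\epsilon/\lambda)^{3/2}\,e^{\lambda/(8\epsilon)}.$$
Every fixed continuous positive state, however small, needs this much time. Every fixed continuous negative state has minimal time $e^{(1+o(1))\lambda/(18\epsilon)}$. We also find, to leading order, the exponentially small amount of added counter-convection at which global stabilizability is lost.

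## I. Introduction and Main Result

### A. The Cardano-Lyapunov formula

Belhadjoudja, Krstić, Maghenem, and Witrant study in their 2024 paper [1] the boundary-controlled equations
$$u_t=\epsilon u_{xx}+C(u)_x+R(u),\qquad u(t,0)=v(t),\quad u(t,1)=0 .$$
For the flow convection $\pm(u^2)_x$, the derivative of $V:=\frac12\int_0^1u^2dx$ is cubic in $v$. For the counter-convection $u_x$, it is quadratic. By solving polynomial equations, they obtain a feedback under which regular closed-loop solutions satisfy
$$\dot V\le-\alpha(V),\tag{1}$$
for any reaction $R$ and any prescribed $\alpha\in\mathcal K$. Inverse optimality is established in [2].

The existence of closed-loop solutions is left open in [1]. That a Lyapunov design for a PDE need not provide global solutions is also stressed in [3]. The conclusion of [1] further asks about combining flow convection with counter-convection.

### B. Going beyond conditional decay: Framework

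We ask how much of (1) can be realized by any input at all. We take a linear reaction and allow both convections:
$$u_t=\epsilon u_{xx}-(u^2)_x+bu_x+\lambda u,\qquad u(t,0)=v(t),\quad u(t,1)=0,\tag{2}$$
where $\epsilon,\lambda>0$ and $b\ge0$. The convection $+(u^2)_x$ reduces to this one through $u\mapsto-u$.

An *input* is a function $v$ that is bounded and piecewise continuous on each bounded time interval. Its size is not constrained. Each input and each $u_0\in L^\infty(0,1)$ produce a unique global solution, bounded on bounded time intervals. We define
$$T(u_0):=\inf\{T:\ u(T,\cdot)=0\text{ for some input}\},\qquad T_{\max}:=\sup_{u_0\in L^\infty}T(u_0).$$

### C. Going beyond conditional decay: Motivation

Without reaction, Burgers' equation is locally null controllable [4], but boundary inputs do not control it globally in small time [5]. An additional scalar force removes this obstruction [6], [7]. For linear convection, the times needed to control at bounded cost as $\epsilon\to0$ are determined in [8].

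With reaction and $v=b=0$, equation (2) is a flame-front model. Berestycki, Kamin, and Sivashinsky prove in [9] that the ramps $\lambda(x-\xi)/2$ persist for exponentially long times. Sun and Ward [10] derive the law of motion of $\xi$ by formal asymptotics, and Strani [11] gives rigorous slow-motion estimates. These works, the closest to ours, concern the uncontrolled equation.

We show that the slow motion survives arbitrarily large inputs, and we compute the resulting minimal time, including its prefactor. We know of no earlier asymptotics for this time.

### D. Main result

Set $L:=\sqrt{\lambda/\epsilon}$ and, for $0\le\theta<1$,
$$\boxed{\ \mathcal T_\theta:=\frac{4\sqrt{2\pi}\,\arccos(-\theta)}{\sqrt{1-\theta^2}}\;\frac{e^{L^2/8}}{\lambda L^3}\ }\qquad\boxed{\ b_\star:=\frac{\lambda L}{\sqrt{2\pi}}\,e^{-L^2/8}\ }$$
The time in the abstract is $\mathcal T_0$. Let $\mathcal P$ be the set of $u_0\in C[0,1]$ such that $u_0(x_0)>0$ and $u_0\ge0$ on $[x_0,1]$ for some $x_0<1/2$.

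**Theorem 1.** *Fix $\lambda>0$. The following statements hold as $\epsilon\to0$. The constants, and the required smallness of $\epsilon$, may depend on the fixed quantities but not on the input.*

*(i) Fix $\theta\in[0,1)$ and $u_0\in\mathcal P$, and let $b=\theta b_\star$. Then*
$$T_{\max}=(1+O(1/L))\,\mathcal T_\theta,\qquad T(u_0)=(1+O(1/L))\,\mathcal T_\theta .$$
*Moreover, for every input, the solution starting from $u_0$ satisfies*
$$u(t,x)\ge\lambda/10\quad\text{for all }x\in[3/4,7/8]\tag{3}$$
*whenever $L/\lambda\le t\le(1-C/L)\mathcal T_\theta$.*

*(ii) Let $b=0$, and fix $u_0\in C[0,1]$ negative on $(0,1)$. Then $\epsilon\log T(u_0)\to\lambda/18$.*

*(iii) Fix $\theta>1$. For every $b\in[\theta b_\star,\lambda/4]$, there is a smooth, compactly supported initial state from which (3) holds for all inputs and all $t\ge0$. If $b=\theta b_\star$ and $u_0\in\mathcal P$ is fixed, then (3) holds for all inputs and all $t\ge L/\lambda$.*

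The theorem limits the design in [1] in three ways. For the first two, take $b=0$, fix $u_0\in\mathcal P$, and let $\epsilon$ be small.

- Inequality (3) gives $V\ge\lambda^2/1600$ at the large time $L/\lambda$. Hence, for fixed $\alpha$, no input realizes (1), and the Cardano-Lyapunov closed loop has no bounded regular solution on $[0,L/\lambda]$. This is consistent with the conditional theorem of [1], but shows that its condition cannot be dropped.
- Allowing an overshoot helps little. For fixed $\gamma>0$, an estimate $\|u(t)\|_{L^2}\le Me^{-\gamma t}\|u_0\|_{L^2}$ requires $\log M\ge(1-o(1))\gamma\mathcal T_0$. Thus $M$ is at least doubly exponential in $1/\epsilon$.
- Each convection alone permits global null controllability, by (i) and by linear theory. Their sum, in the range of (iii), admits no global stabilizer.

## II. Construction of the Barriers and of the Controls

We first build explicit barriers and derive the lower bounds. We then show that a constant input carries the ramp across the interval in the optimal time. Finally, we connect the resulting state to the origin in a much shorter time.

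### A. Rescaling and Comparison

We take $\lambda t$ and $Lx$ as new variables, still written $t$ and $x$, and set $w:=L(2u-b)/\lambda$ and $c:=Lb/\lambda$. Equation (2) becomes
$$\mathcal R[w]:=w_t-w_{xx}+ww_x-w-c=0\quad\text{on }(0,L),\qquad w(t,L)=-c.\tag{4}$$
The input is $w(t,0)$ and the target is $w\equiv-c$. The rescaled constants are
$$c_\star:=L^2e^{-L^2/8}/\sqrt{2\pi},\qquad \tau_\theta:=\lambda\mathcal T_\theta .$$
Throughout, $L$ is large.

We apply the comparison principle to functions $W$ such that $W$ and $W_x$ are locally Lipschitz and $\mathcal R[W]$ has one sign almost everywhere. A subsolution may have a *pole*, that is, a continuous curve along which it tends to $-\infty$. We then set $W=-\infty$ to the left of the curve. Since $(W-w)_+$ vanishes near the pole, comparison with such a subsolution requires nothing of the input.

### B. Slowly Moving Barriers

Define
$$h(z):=\int_0^\infty e^{zs-s^2/2}ds,\qquad H(z):=\int_0^zh,\qquad \kappa(a):=\sqrt{2/\pi}\,a^2e^{-a^2/2}.$$
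The function $\kappa$ is the leading-order wall interaction in the formal law of [10]. We have $h>0$ and $h'=1+zh>0$. As $z\to+\infty$,
$$h(z)=\sqrt{2\pi}\,e^{z^2/2}\big(1+O(z^{-2})\big),\qquad H(z)=z^{-1}h(z)\big(1+O(z^{-2})\big).\tag{5}$$

Take a sign $\sigma=\pm1$ and parameters with $|\xi-L/2|\le4$ and $|\ell|\le2$. Put
$$z:=x-\xi,\qquad k:=\sqrt{1+\sigma L^{-3}},\qquad m:=\tfrac L2\operatorname{sign}z+10\sigma,$$
$$\kappa_1:=\kappa(\xi-\ell),\qquad\kappa_2:=\kappa(L-\xi-\ell),\qquad S:=\kappa_1+\kappa_2\le e^{-L^2/9}.$$
The barrier is
$$W^\sigma:=z-\frac ED,\qquad E:=\kappa_1H(-kz)+\kappa_2H(kz),\qquad D:=1+\frac E{2m}.$$
It is $C^1$ across $z=0$, because $E$ vanishes there.

Let $\delta:=\min(x,L-x)$. We call $\{\delta\le4\}$ the *layers* and $\{\delta\ge4\}$ the *bulk*. In the layers, $\big||z|-L/2\big|\le8$, one term of $E$ is $O(LS)$, and (5) applies to the other. This gives
$$E=Le^{\omega},\qquad \omega=\big(\tfrac L2+O(1)\big)(\ell-\delta)+O(\tfrac1L),\qquad \frac{E_x}E=z+O(\tfrac1L).\tag{6}$$
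Since $h$ and $H$ are increasing, the values at $\delta=4$ show that
$$|E|+|E_x|\le e^{-L/2}\quad\text{in the bulk}.\tag{7}$$
Thus $D$ can vanish only in the left layer, and only once, since $E$ decreases there. Such a zero is a pole of $W^\sigma$.

**Lemma 1.** *Let $\xi(t)$ and $\ell(t)$ be Lipschitz and stay in the above ranges. Suppose that*
$$|\dot\ell|\le L^{-6},\qquad|\dot\xi|+c\le e^{-L^2/10},\qquad\sigma(S-c-\dot\xi)\ge S/L .$$
*Then $\sigma\mathcal R[W^\sigma]\ge0$ where $D>0$.*

*Proof.* Set $N:=S+zE_x=\kappa_1h'(-kz)+\kappa_2h'(kz)>0$, so that $E_{xx}=k^2N$. The first two derivatives of $E/D$ with respect to $E$ are $D^{-2}$ and $-1/(mD^3)$. Therefore
$$\mathcal R[W^\sigma]=-\dot\xi-c+\frac{S+\sigma L^{-3}N-E_t+J}{D^2},\qquad J:=\frac{E_x}D\Big(E-\frac{E_x}m\Big).$$
For $|s|\le L$, we have $h(s)\le C(1+h'(s))$ and $|H(s)|\le CL(1+h'(s))$. Also $|\dot\kappa_i|\le2L^{-5}\kappa_i$. It follows that
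$$|E_x|\le C(S+N),\qquad|E_t|\le CL^{-4}(S+N).$$

In the bulk, (7) gives $D=1+O(e^{-L/2})$ and $|J|\le Ce^{-L/2}(S+N)$. The term $L^{-3}N$ absorbs all errors proportional to $N$, and so
$$\sigma\mathcal R[W^\sigma]\ge\sigma(S-c-\dot\xi)-CL^{-4}S\ge0 .$$

In the layers, (6) gives $E>0$, $E_x/m>0$, and $\sigma(m-E_x/E)\ge1$. Hence $\sigma J\ge0$. It also gives $N\ge e^{-4L}\gg L^4S$ and $D\le e^{2L}$. Consequently,
$$\sigma\mathcal R[W^\sigma]\ge\tfrac12L^{-3}e^{-8L}-e^{-L^2/10}>0.\qquad\square$$

**Lemma 2.** *There is an absolute constant $K$ such that, with $\ell_0:=K/L^2$:*

*(a) $W^\sigma\le z+\frac12$ everywhere, and $|W^\sigma-z|\le\frac12$ in the bulk.*

*(b) If $\ell\ge\ell_0$, then $W^-$ has a pole in $(0,4)$ and $W^-(L)\le-1$. If $\ell=2$, the pole lies in $(1,4)$ and $W^-\le-L/3$ on $[L-1,L]$.*

*(c) If $\ell\le-\ell_0$, then $W^+$ has no pole, $W^+(0)\ge-L^3$, and $W^+(L)\ge0$. If $\ell=-2$, then $|W^+-z|\le\frac12$ everywhere.*

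*Proof.* Part (a) follows from (7) and the positivity of $E$ in the layers. By (6),
$$D=1-e^{\omega+O(1/L)}\ \text{ in the left layer},\qquad W^\sigma=-\tfrac L2\tanh\tfrac\omega2+O(1)\ \text{ in the right layer},$$
with absolute constants.

Take $K$ large and $|\ell|\ge\ell_0$. At $\delta=0$, the number $\omega$ has the sign of $\ell$, and $|\omega|\ge K/(4L)$. This gives the claims at $x=L$. It also gives $D(0)<0$ if $\ell\ge\ell_0$, while $D(0)\ge1/L$ and $E(0)\le L$ if $\ell\le-\ell_0$.

Finally, $\ell=2$ gives $\omega\ge L/3$ on $\{\delta\le1\}$, and $\ell=-2$ gives $\omega\le-L/2$ in both layers. $\square$

We will move the barriers according to
$$\dot\xi=(1-\sigma/L)S-c,\qquad c=\theta c_\star,\tag{8}$$
which meets the conditions on $\dot\xi$ in Lemma 1. For $|\ell|=\ell_0$ and $s:=\frac L2(\xi-\frac L2)$, we have
$$S=(1+O(1/L))\,c_\star\,e^{-2s^2/L^2}\cosh s .\tag{9}$$

Suppose that $\theta<1$. On $|s|\le2L$, we have $e^{-2s^2/L^2}\cosh s\ge\max(1,e^{-8}\cosh s)$. Hence $\dot\xi>0$, and $c_\star/\dot\xi$ differs from $1/(\cosh s-\theta)$ by $O((1+s^2)e^{-|s|}/L)$. The time taken by $\xi$ to cross $[L/2-3,L/2+3]$ is therefore
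$$\frac{2+O(1/L)}{Lc_\star}\int_{\mathbb R}\frac{ds}{\cosh s-\theta}=(1+O(1/L))\,\tau_\theta,\tag{10}$$
because the integral equals $2\arccos(-\theta)/\sqrt{1-\theta^2}$.

### C. Lower Bound for Positive States

**Proposition 1.** *Fix $0<x_0<x_1<x_2<1/2$, $A_0\in(0,1)$, and $\theta\ge0$ with $\theta\ne1$. Let $c=\theta c_\star$, and suppose that*
$$w(0,\cdot)+c\ge0\ \text{ on }(x_0L,L),\qquad w(0,\cdot)+c\ge A_0L\ \text{ on }(x_1L,x_2L).$$
*Then, for every input, $w\ge L/5$ on $[3L/4,7L/8]$. This holds for $L\le t\le(1-C/L)\tau_\theta$ if $\theta<1$, and for all $t\ge L$ if $\theta>1$. The constant $C$ and the required size of $L$ depend only on the fixed quantities.*

*Proof. Step 1: a ramp forms.* Choose $\chi$ smooth with $\chi'>0$ on $(0,1)$, such that $\chi(s)=s_+^2$ for $s\le1/4$ and $\chi(s)=1-(1-s)_+^4$ for $s\ge3/4$. Let $\psi(s):=4(1-s)_+^4/s$ for $s>0$. Let $A$ solve $\dot A=A(1-A)$ with $A(0)=A_0$. For $0\le t\le L$, put
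$$X:=\min(x_2L+t,L),\qquad Y:=(x_0L-t)_+,\qquad\zeta:=x-x_1L-t/\sqrt L,$$
$$W:=A\zeta\,\chi(X-x)-\psi(x-Y)-c .$$
This function has a pole at $Y$, equals $-c$ at $x=L$, and lies below $w$ at $t=0$.

We check that it is a subsolution. On $(Y+1,X-1)$, we have $\mathcal R[W]=-A(L^{-1/2}+c)$. On $(X,L)$, we have $\mathcal R[W]=0$.

On $(X-1,X)$, we have $\zeta\le L$ and $A\zeta\ge\gamma L$ for a fixed $\gamma>0$. There,
$$\begin{aligned}\mathcal R[W]/A&=-A\zeta\chi(1-\chi)-(L^{-1/2}+c)\chi+\zeta\big[(\dot X+c+2/\zeta)\chi'-\chi''-A\zeta\chi\chi'\big]\\&\le-L^{-1/2}\chi+\zeta\big\{2\chi'-\chi''-\gamma L\chi\chi'\big\}.\end{aligned}$$
On $(Y,Y+1)$, after decreasing $\gamma$, we have $\dot Y-A\zeta\ge\gamma L$. There,
$$\begin{aligned}\mathcal R[W]&=-A(L^{-1/2}+c)+\psi''+(1-A)\psi+(\dot Y+c-A\zeta+\psi)\psi'\\&\le-A_0L^{-1/2}+\big\{\psi''+\psi-(\gamma L+\psi)|\psi'|\big\}.\end{aligned}$$

Both braces are negative for $0<s\le3/4$. Near $s=0$, this follows from $2\chi'-\chi''=4s-2$, $\psi''\sim8s^{-3}$, and $\psi|\psi'|\sim16s^{-3}$. On the rest of that interval, the term containing $L$ dominates. For $3/4\le s\le1$, both braces are at most $C(1-s)^2-\gamma L(1-s)^3=O(L^{-2})$, which the terms in $L^{-1/2}$ absorb.

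Thus $w\ge W$. At $t=L$, we have $X=L$, $Y=0$, and $A=1-O(e^{-L})$. At that time,
$$w\ge x-L/2+4\ \text{ on }[1,L-1],\qquad w\ge-c\ \text{ on }[L-1,L].$$

*Step 2: the ramp is trapped.* By Lemma 2, at time $L$ the solution lies above $W^-$ with $\xi=L/2-7/2$ and $\ell=2$. Lower $\ell$ to $\ell_0$ at speed $L^{-6}$, then keep it fixed, while $\xi$ follows (8) with $\sigma=-1$. During the lowering, $\xi$ moves by $o(1)$.

Lemmas 1 and 2 give $w\ge W^-$ as long as $|\xi-L/2|\le4$. In particular, $w\ge L/5$ on $[3L/4,7L/8]$ during that time. If $\theta<1$, the claim follows from (10). If $\theta>1$, then (9) gives $\dot\xi<0$ at $\xi=L/2$ and $\dot\xi>0$ at $\xi=L/2-4$. So $\xi$ never leaves this interval. $\square$

Every fixed $u_0\in\mathcal P$ satisfies the assumptions of Proposition 1 after rescaling. This proves (3) in part (i). Since a state that reaches zero can be kept there, the lower bounds in (i) follow. The second claim of (iii) follows as well.

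For the first claim of (iii), we use a stationary barrier, as is done for constrained controls in [12]. Let $\theta c_\star\le c\le L/4$, and take $W^-$ with $\xi=L/2$.

- If $c\le e^{-L^2/10}$, choose $\ell=\ell_0$. Lemma 1 applies by (9).
- Otherwise, choose $\ell=2$. Apply Lemma 1 with $e^{-L^2/10}$ in place of $c$, and note that $\mathcal R$ decreases with $c$.

In both cases, $W^-$ is a subsolution with a pole, and $W^-(L)<-c$. It therefore lies below some state $w_0$ with $w_0+c$ smooth and compactly supported. Every solution starting from $w_0$ stays above $W^-$, which completes (iii).

### D. Lower Bound for Negative States

We use the following case of Sturm's theorem [16]. Suppose that the difference of two bounded solutions of $\mathcal R[w]=0$ is positive at $x=0$ and negative at $x=L$ at all times. If it is initially nonnegative to the left of some point and nonpositive to the right, then it has this form at every later time. The property is closed under $L^2$ limits, so it extends to bounded data by approximation.

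Let $c=0$, let $u_0$ be as in (ii), and let $w$ be any controlled solution on a bounded time interval. Fix $\beta\in(1/2,2/3)$, put $\Lambda:=\beta L$, and choose
$$2-1/\beta<x_0<x_1<x_2<1/2 .$$
Since $u_0<0$ on $(0,1)$, there is a fixed $A_0\in(0,x_1-x_0)$ such that
$$w(0,\cdot)\le-A_0\Lambda\quad\text{on }[(2-x_2)\Lambda,(2-x_1)\Lambda].$$

Take $M>L+\sup|w|$. Let $Z$ solve (4) on $(0,\Lambda)$ with $Z(t,0)=-M$ and $Z(t,\Lambda)=0$. Its initial value is $-M$ on $(0,x_0\Lambda)$, is $A_0\Lambda$ on $(x_1\Lambda,x_2\Lambda)$, and is zero elsewhere. The reflection $Z(t,2\Lambda-x):=-Z(t,x)$ extends $Z$ to a solution on $(0,2\Lambda)\supset(0,L)$.

By comparison, $Z\le x-x_0\Lambda$ on $(0,\Lambda)$. Since $2\Lambda-L<x_0\Lambda$, this gives $Z(t,L)>0$. Thus $w-Z$ is positive at $x=0$ and negative at $x=L$. Initially, it is positive on $(0,x_0\Lambda)$ and nonpositive on $(x_0\Lambda,L)$. By Sturm's theorem, it never takes a negative value to the left of a positive one.

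Now apply Proposition 1 on $(0,\Lambda)$. Independently of $M$,
$$Z(t,4\Lambda/5)>0>Z(t,6\Lambda/5)\qquad\text{for }\Lambda\le t\le\Lambda^{-3}e^{\Lambda^2/8}.$$
Hence $w(t,\cdot)$ cannot vanish identically at such a time, and $\lambda T(u_0)\ge\Lambda^{-3}e^{\beta^2L^2/8}$. Letting $\beta\uparrow2/3$, we obtain
$$\liminf_{\epsilon\to0}\ \epsilon\log T(u_0)\ge\lambda/18 .\tag{11}$$

### E. Crossing the Interval with a Constant Input

**Proposition 2.** *Fix $\theta\in[0,1)$ and let $c=\theta c_\star$. Every bounded state can be steered, in time at most $(1+C/L)\tau_\theta$, to a state satisfying $-L^3\le w\le x-L+1$.*

*Proof.* Apply $w(t,0)=-c$ for one unit of time. The functions $(x+ct-a)/(1-e^{-t})-c$ solve $\mathcal R=0$. Comparing with $a=-1$ and $a=L+1$ gives $|w(1,\cdot)|\le2L$, whatever the initial state.

From then on, apply $w(t,0)=-L^3$. The subsolution $x-L^3$ provides the lower bound. For the upper bound, set $\eta:=(2L)^{-2}e^{-(L/2-1)^2/2}$, and note that $\eta\ge c$.

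*Claim.* Let $-2L\le\xi\le L-1$ and $|\xi-L/2|\ge2$. If $w\le x-\xi$ at some time, then $w\le x-\xi-\frac14$ a time $1/(2\eta)$ later.

To prove the claim, set $(j,a)=(1,0)$ if $\xi>L/2$, and $(j,a)=(-1,L)$ otherwise. Define $\varphi$ on $[0,L]$ by
$$\varphi'(x)=2\eta\int_a^xe^{P(x)-P(y)}dy,\qquad P(x):=\tfrac12(x-\xi+j)^2,\qquad\max\varphi=0 .$$
In the integral, $P(x)-P(y)\le\frac12(L/2-1)^2$. Hence $-\frac14\le\varphi\le0$. Moreover,
$$\varphi''=2\eta+(x-\xi)\varphi'+|\varphi'|.$$
Reset the time to zero and consider $W:=x-\xi-\eta t-\varphi$ for $0\le\eta t\le\frac12$. Since $|W-(x-\xi)|\le1$,
$$\mathcal R[W]=-\eta-c+\varphi''-W\varphi'\ge\eta-c\ge0 .$$
The function $W$ dominates $w$ initially and at both ends, and the claim follows.

Starting from $\xi=-2L$, repeated use of the claim gives $w\le x-L/2+2$. By Lemma 2, $w$ then lies below $W^+$ with $\xi=L/2-5/2$ and $\ell=-2$. Raise $\ell$ to $-\ell_0$ at speed $L^{-6}$, and let $\xi$ follow (8) with $\sigma=1$ until $\xi=L/2+3$. By (10), this takes at most $(1+C/L)\tau_\theta$. Lemmas 1 and 2 then give $w\le x-L/2-5/2$.

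Further uses of the claim give $w\le x-L+1$. The claim is used $O(L)$ times in all, for a total time $O(L/\eta)=o(\tau_\theta/L)$. $\square$

### F. Reaching the Origin

**Proposition 3.** *Let $0\le c\le e^{-L^2/9}$ and $w_0\ge-L^3$. Suppose either that $w_0\le x-L+1$, or that $c=0$ and $w_0\le0$. Then $w_0$ can be steered exactly to $-c$ in time at most $e^{L^2/18+9L}$.*

We move slowly along a family of equilibria, following the idea of Coron and Trélat [13]. The trajectory is obtained from a Cauchy problem in the space variable, as in [14], [15]. The new point is a pair of weights that yields the exponent $1/18$. We first need a local result.

**Lemma 3.** *Let $\hat w$ solve (4) for $0\le t\le1$, with $|\hat w|+|\hat w_x|\le2L^2$. If $\|w_0-\hat w(0)\|_\infty\le e^{-L^7}$, then some input steers $w_0$ to $\hat w(1)$ in time one.*

*Proof.* We use the linear null-controllability estimate of [17]. Consider
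$$d_t=d_{xx}+Bd_x+ad+f\quad\text{on }(-1,1),$$
with zero Dirichlet data and bounded coefficients. For $T\le1$, some $f$ supported in $[-\frac12,-\frac14]$ gives $d(T)=0$ and satisfies
$$\|f\|_\infty\le\exp\big(C(T^{-1}+\|a\|_\infty+\|B\|_\infty^2)\big)\|d(0)\|_{L^2}.$$

After parabolic rescaling to $(0,1)$, the equation for $d=w-\hat w$ has this form, with
$$T=L^{-2},\qquad B=-L(\hat w+d),\qquad a=L^2(1-\hat w_x).$$
Replace $d$ in $B$ by a given $\tilde d$ with $|\tilde d|\le1$. Extend the coefficients and $d(0)$ by zero to $(-1,1)$. There are null controls with $\|f\|_\infty\le e^{CL^6-L^7}$, and the maximum principle gives $|d|\le1$ for each of them.

The set of these solutions $d$ is nonempty and convex. By the energy estimate, it lies in a fixed compact subset of $L^2$, and it depends on $\tilde d$ with closed graph. Kakutani's theorem gives a fixed point. Its trace at $x=0$ is bounded, is continuous for $t>0$, and provides the input. $\square$

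*Proof of Proposition 3. Step 1: relaxation to an equilibrium.* The function $\bar w:=x-L-f(x)$ is an equilibrium of (4) if
$$f''=(x-L-f)f'+c,\qquad f'(0)=0,\qquad f(L)=c .$$
If the coefficient is frozen at a function of modulus at most one, the solution satisfies $0\le f'\le ce^L$. Schauder's theorem therefore gives a solution with
$$f'\ge0,\qquad|f|+|f'|\le e^{-L^2/10}.$$

Apply the input $\bar w(0)$ for $0\le t\le e^{4L}$. Comparison with $x-L+1+ct$, or with $0$, gives $w\le2$. The difference $g:=w-\bar w$ vanishes at both ends and satisfies
$$g_t=g_{xx}-wg_x+f'g .\tag{12}$$
For $\varphi:=2e^{3L}-e^{3x}$, the bound $w\le2$ yields $\varphi''-w\varphi'+f'\varphi\le-e^{-3L}\varphi$. By comparison, $|g|\le4L^3\exp(-e^L)$ at time $e^{4L}$.

*Step 2: the Cauchy problem in space.* Write $y=L-x$, $f_1(y):=f(L-y)$, and $f_2(y):=f'(L-y)$. The target $g_*:=-c-\bar w$ satisfies $g_*=0$ and $\partial_yg_*=1-f_2=:e^{\mu_*}\in[\frac12,1]$ at $y=0$. Set
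$$\Gamma:=e^{L^2/18},\qquad\nu:=e^{-8L}/\Gamma,\qquad F(\mu):=\nu(e^{\mu_*}-e^\mu).$$
For $\mu\le0$, we seek $g(y,\mu)$ such that
$$g_{yy}=(y-g+f_1)g_y-f_2g+Fg_\mu,\qquad g(0,\mu)=0,\qquad g_y(0,\mu)=e^\mu .\tag{13}$$
By (12), the function $\bar w+g(L-x,\mu(t))$ then solves (4) whenever $\dot\mu=F(\mu)$.

*Step 3: the weights.* Fix $\mu_0\le0$. Let $G$ solve $G''=(y-G)G'$, with $G(0)=0$ and $G'(0)=e^{\mu_0}$. The functions $U:=y-G$ and $Q:=G'>0$ satisfy
$$U'=1-Q,\qquad Q'=UQ,\qquad \tfrac12U^2+Q-\log Q=\text{const}.$$
If $\mu_0=0$, then $U=0$ and $Q=1$. Otherwise the orbit is periodic, with some half-period $y_1$. On $[0,y_1]$, we have $U\ge0$, and $Q$ increases from its minimum $e^{\mu_0}$ to a maximum above one. About $y_1$, the function $U$ is odd and $Q$ is even.

Since $U'\le1$, it follows that $|U(y)|\le y$. On $[0,L]$, we thus have
$$0\le G\le2L,\qquad Q\le e^{\mu_0+y^2/2},\qquad Q\le1+L^2/2,\tag{14}$$
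where the last bound combines the second with the first integral.

Define the Lipschitz weights
$$p(y):=\min\Big(1,\max_{[0,y]}Q\Big),\qquad q(y):=Q(y)\max\Big(1,\max_{s\in[0,y]}\frac{p(s)}{\Gamma Q(s)}\Big).$$
They satisfy
$$p'\ge0,\quad q'\ge Uq,\quad Q\le q,\quad p\le\Gamma q,\quad G\le2Lp,\quad q\le(1+Q)p .\tag{15}$$

Only the last inequality needs an argument, and only where $q(y)>Q(y)$. In that case, the inner maximum is attained at some $s\le y$ with $p(s)>\Gamma Q(s)$. Since $p\le Q$ on $[0,y_1]$, we have $s>y_1$. Hence $p(s)=p(y)=1$ and $e^{\mu_0}\le Q(s)<1/\Gamma$.

The inequality $1<Q(y_1)\le e^{\mu_0+y_1^2/2}$ now forces $y_1>L/3$. Since $U(\cdot)\le(\cdot-2y_1)_+$ on $[y_1,L]$, we get
$$Q(y)/Q(s)\le e^{(L-2y_1)_+^2/2}\le\Gamma .$$
Thus $q(y)\le1=p(y)$, which proves (15).

*Step 4: solution of (13).* Write $g=G+a$, with $a=\sum_na_n(y)(\mu-\mu_0)^n$. Then
$$a_{yy}=Ua_y+(f_1-a)(Q+a_y)-f_2(G+a)+Fa_\mu,$$
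with $a=0$ and $a_y=e^\mu-e^{\mu_0}$ at $y=0$. As in the Cauchy-Kovalevskaya theorem, we use an algebra norm with a shrinking radius:
$$\|a\|:=\sum_n|a_n(y)|\,\rho(y)^n,\qquad\rho(y):=e^{-7L}\Big(1-\frac y{2L}\Big).$$
We have $\|F\|\le3\nu$, and hence $\Gamma\|F\|\le-\rho'$.

Truncate the equation and the data at a finite degree in $\mu-\mu_0$. This gives a system of ODEs, and truncation does not increase the norm. Almost everywhere,
$$\begin{aligned}\|a\|'&\le\|a_y\|+\rho'\|a_\mu\|,\\\|a_y\|'&\le U\|a_y\|+(|f_1|+\|a\|)(Q+\|a_y\|)+|f_2|(G+\|a\|)+\|F\|\,\|a_\mu\|.\end{aligned}$$
The term in $U$ keeps its sign because $U$ is real and independent of $\mu$.

Let $\Phi:=\|a\|/p+\|a_y\|/q$, so that $\Phi(0)\le2e^{-7L}$. By (15), the derivative of $q$ absorbs $U\|a_y\|$, and the total coefficient $\rho'/p+\|F\|/q$ of $\|a_\mu\|$ is nonpositive. As long as $\Phi\le1$,
$$\begin{aligned}\Phi'&\le(1+Q)\Phi+2(|f_1|+\Phi)+\Gamma|f_2|(2L+1)\\&\le(3+Q)\Phi+e^{-8L}.\end{aligned}$$
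Since $\int_0^L(3+Q)\le5L$, Gronwall's inequality gives $\Phi\le e^{-L}$ on $[0,L]$, for every truncation degree.

A diagonal Arzelà-Ascoli argument now yields a solution of (13) that is holomorphic in $|\mu-\mu_0|<r:=e^{-7L}/2$. It is real for real $\mu$ and satisfies $|a|\le p$ and $|a_y|\le q$.

Solutions whose centers are at most $r/4$ apart coincide. Indeed, their difference has zero Cauchy data and solves a linear equation $d_{yy}=Fd_\mu+B_1d_y+B_0d$ with bounded holomorphic coefficients. Gronwall's inequality for $\|d\|+\|d_y\|$, with the radius decreasing linearly from $r/2$ to $r/4$, gives $d=0$. We thus have a single solution $g$ for all $\mu\le0$.

*Step 5: the connection.* By (14) and (15),
$$|g|\le3L\min\big(1,e^{\mu+L^2/2}\big),\qquad|g_y|\le3+L^2 .$$
Since $F(\mu_*)=0$, ODE uniqueness gives $g(\cdot,\mu_*)=g_*$. The Schwarz lemma then gives $|g-g_*|\le2|\mu-\mu_*|/r$ for $|\mu-\mu_*|\le r/4$.

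The equation $\dot\mu=F(\mu)$ has the solution
$$e^{\mu(t)}=\frac{e^{\mu_*}}{1+\exp(-\nu e^{\mu_*}t)} .$$
The corresponding trajectory $\hat w$ of (4) satisfies $|\hat w|+|\hat w_x|\le2L^2$. It is within $e^{-L^8/3}$ of $\bar w$ at time $-L^8/\nu$, and within $e^{-L^8/3}$ of $-c$ at time $L^8/\nu$.

By Lemma 3, we can join this trajectory from the state reached in Step 1, follow it, and then leave it for the target. The total time is at most
$$e^{4L}+2L^8/\nu+1\le e^{L^2/18+9L}.\qquad\square$$

Propositions 2 and 3 give
$$\lambda T_{\max}\le(1+C/L)\tau_\theta+e^{L^2/18+9L}=(1+O(1/L))\tau_\theta,$$
which completes (i). Proposition 3 applies directly to the states in (ii), and together with (11) it proves (ii). Theorem 1 is established.

*Remark 1.* For $b=0$, the time $T_{\max}$ is finite for all $\epsilon,\lambda>0$. Indeed, a state of (4) can be extended to a longer interval on the left. The controlled trajectory on that interval restricts to one on the original interval.

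## III. Numerical Example

The table evaluates the leading-order formulas at the diffusion $\epsilon=0.0002$ used in [1]. The reaction here is linear, whereas the one simulated in [1] is cubic. The entries are not simulations or certified bounds, since the constants in the error terms have not been tracked.

| $\lambda$ | $\lambda/\epsilon$ | $\mathcal T_0$ | $b_\star$ |
|---|---|---|---|
| 0.01 | 50 | $2.3\times10^{3}$ | $5.4\times10^{-5}$ |
| 0.04 | 200 | $1.0\times10^{10}$ | $3.1\times10^{-12}$ |
| 0.08 | 400 | $1.3\times10^{20}$ | $1.2\times10^{-22}$ |

If the flow convection is deleted, the equation is linear and its minimal control time is zero for all these coefficients.

## IV. Conclusion

For flow convection, a linear reaction, and small diffusion, we found the minimal time of global null controllability with its exact prefactor. We also found the smaller exponent for negative states and the leading-order counter-convection threshold for global stabilizability. The lower bounds cover every feedback that generates an input in the sense of Section I-B.

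The matching controls are open loop, and attaining these times with a well-posed feedback remains open. We have not treated the critical value $\theta=1$, general sign-changing states, or the Buckmaster convection of [1].
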